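\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\phi\varphi
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathbb F}

\begin{document}
\title{\bf New bounds on the complexity of\\ universal access structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among the access structures with $n$ minimal qualified sets, the universal
one is the hardest to realize. Csirmaz placed its complexity between
$n/\log_2n$ and $n/e$ asymptotically. We lower the upper bound to $(n+2)/3$,
and remove the logarithm from the lower bound in two settings. First, every
linear scheme, with a secret of any length, has complexity above
$(1-1/\sqrt2)n>0.292\,n$. Second, every perfect scheme, linear or not, has a
share of more than $0.207(n-2)$ bits, which is the right order for one-bit
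secrets. For unrestricted schemes with long secrets we do not improve the
lower bound. We prove that the Shannon inequalities cannot do so
asymptotically: the best bound they give is $(1+o(1))\,n/\log_2n$.

\noindent{\bf Keywords:} secret sharing; complexity; linear scheme; entropy
method; polymatroid.

\noindent{\bf MSC numbers:} 94A62, 94A17, 05B35.
\end{abstract}

\section{Introduction}

An access structure can be given by listing its minimal qualified sets
$A_1,\dots,A_n$. The {\it type} of a participant $p$ is the set
$\{i:p\in A_i\}$, a subset of $[n]=\{1,\dots,n\}$. The structure is {\it
universal} when every subset of $[n]$ occurs as a type; we write $\U_n$ for
any such structure. The {\it complexity} of a secret sharing scheme is the
entropy of its largest share divided by the entropy of the secret. Its
infimum over the perfect schemes for a structure $\Gamma$ is $\sigma(\Gamma)$,
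and its infimum over the linear ones is $\lambda(\Gamma)$. The best lower
bound which follows from the Shannon inequalities is $\kappa(\Gamma)$, so that
$\kappa\le\sigma\le\lambda$.

Structures with three or four minimal qualified sets were studied by
Mart\'\i-Farr\'e, Padr\'o and V\'azquez \cite{minimal34,minimal4}. For general
$n$, Csirmaz \cite{universal} proved
\begin{equation}\label{eq:old}
   \frac n{1+\log_2n}\le\sigma(\U_n)<\frac ne+\frac12 ,
\end{equation}
and we know of no later improvement on either side. Williamson
\cite{williamson} recently removed the logarithm from the lower bound of
\cite{csirmaz}, where the parameter is the number of participants. His
structure on $3k$ participants has $k2^k$ minimal qualified sets, so his bound
is only logarithmic in our parameter.

In this note we replace the upper bound in (\ref{eq:old}) by $(n+2)/3$, and
show that no linear scheme is much better (Theorems \ref{thm:upper} and
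\ref{thm:linear}):
$$
   \Big(1-\frac1{\sqrt2}\Big)n<\lambda(\U_n)\le\frac{n+2}3 .
$$
The two sides are asymptotically within a factor of $1.14$. The lower bound
needs only that the secret is recovered as a sum of locally computed values.
With no assumption on the scheme other than perfectness, some share has at
least $\frac{n-2}2\log_2\frac43$ bits (Theorem \ref{thm:bits}). For large $n$
this beats the lower bound in (\ref{eq:old}) whenever the secret has at most
$0.2\log_2n$ bits, and it shows that the optimal share size for a one-bit
secret is $\Theta(n)$.

The order of magnitude of $\sigma(\U_n)$ itself remains open. We do determine
how far the method behind (\ref{eq:old}) can go:
$\kappa(\U_n)=(1+o(1))\,n/\log_2n$ (Theorem \ref{thm:shannon}). Raising the
general lower bound even by a constant factor thus requires more than the
Shannon inequalities.

\section{Reduction to covers}

In this section we fix the notation and describe the unqualified sets in terms
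of types. Throughout, $n\ge3$, logarithms are in base 2, and $P$ is the finite
set of participants. Unions are often written as $AB$ or $Ap$.

A {\it scheme} consists of jointly distributed random variables with finite
ranges: the secret $s$, with $H(s)>0$, and a share $x_p$ for each $p\in P$.
All schemes are {\it perfect}: the vector $x_A=(x_p)_{p\in A}$ determines $s$
if $A$ is qualified, and is independent of $s$ otherwise. A scheme is {\it
linear} if the secret and the shares are linear images of a uniformly random
vector over a finite field. The secret may have any dimension, so multi-linear
schemes are included.

Call $Q\subseteq P$ a {\it cover} if the union of the types of its members is
$[n]$.

\begin{claim}\label{claim:cover}
A set $A\subseteq P$ is unqualified if and only if $P\setminus A$ is a cover.
\end{claim}
\begin{proof}
Both statements say that each $A_i$ has a member outside $A$.
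\end{proof}

Our upper bounds will be proved for every structure with $n$ minimal qualified
sets. For the lower bounds fix, for each non-empty proper subset $S$ of $[n]$,
a participant of $\U_n$ of type $S$. We call this participant a {\it
representative}, and denote it by $S$ as well. As $n\ge3$, no participant of
$\U_n$ is qualified alone.

\begin{claim}\label{claim:two}
If $S$ and $T$ are representatives, possibly equal, then the set
$$
   Z(S,T)=\bigcup_{j\in S\cup T}A_j\ \setminus\ \{S,T\}
$$
is unqualified.
\end{claim}
\begin{proof}
Its complement contains $S$, $T$, and the representative $\{j\}$ for every
$j\notin S\cup T$. These participants form a cover.
\end{proof}

\section{Upper bound}

In this section we build one scheme for each partition of $[n]$ into blocks of
one or two elements, and then balance the shares by using several partitions.
A block $B$ is {\it full} for the participant $p$ if it is contained in the
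type of $p$. It is {\it split} for $p$ if it has two elements and exactly one
of them is in the type of $p$.

\begin{lemma}\label{lemma:blocks}
Let $\Gamma$ have $n$ minimal qualified sets, let $\F$ be a finite field with
at least $|P|$ elements, and partition $[n]$ into blocks of size at most two.
Then $\Gamma$ has a linear scheme whose secret is uniform in $\F^2$, and in
which a participant with $a$ full and $b$ split blocks receives $1+a+2b$
elements of $\F$.
\end{lemma}
\begin{proof}
Choose distinct $\theta_p\in\F$ for $p\in P$, and put $w_p=(1,\theta_p)$ and
$w_\infty=(0,1)$. Any two of these vectors form a basis of $\F^2$. The share
of $p$ consists of a scalar $u_p$, a scalar $t_{p,B}$ for each full block $B$,
and a vector $v_{p,B}\in\F^2$ for each split block $B$. If $p\in A_i$ and $B$
is the block containing $i$, let
$$
  g_{p,i}=\begin{cases}
     u_pw_\infty+t_{p,B}w_p &\text{if $B$ is full for $p$,}\\
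     v_{p,B} &\text{if $B$ is split for $p$.}
  \end{cases}
$$
The dealer chooses the secret and the shares as a uniformly random solution of
the homogeneous linear system
\begin{equation}\label{eq:system}
    \sum_{p\in A_i}g_{p,i}=s\qquad(i=1,\dots,n).
\end{equation}
Clearly each $A_i$ recovers the secret.

We show that for every cover $Q$ and every $\delta\in\F^2$ the system has a
solution in which $s=\delta$ and all shares outside $Q$ are zero. Adding this
solution permutes the solution space, shifts the secret by $\delta$, and fixes
the shares of $P\setminus Q$. It follows that the secret is uniform given these
shares, which by Claim \ref{claim:cover} proves the lemma.

For each $p\in Q$ choose $u_p$ so that $\delta-u_pw_\infty$ is a multiple of
$w_p$. Each remaining unknown belongs to a single block, and occurs only in the
equations indexed by that block. Fix a block $B$, and let $Q_B$ consist of the
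members of $Q$ for whom $B$ is full. Unknowns not mentioned below are zero.

If $Q_B$ is empty, then, $Q$ being a cover, $B$ has two elements $i$ and $j$.
Pick $p\in Q\cap A_i$ and $q\in Q\cap A_j$. The block is split for both, and we
set $v_{p,B}=v_{q,B}=\delta$.

If $Q_B=\{p\}$, then by the choice of $u_p$ there is a $t_{p,B}$ with
$u_pw_\infty+t_{p,B}w_p=\delta$.

If $Q_B$ has two distinct members $p$ and $q$, choose $t_{p,B}$ and $t_{q,B}$
so that
$$
   t_{p,B}w_p+t_{q,B}w_q=\delta-\sum_{p'\in Q_B}u_{p'}w_\infty .
$$
In all three cases the left side of (\ref{eq:system}) equals $\delta$ for every
$i\in B$.
\end{proof}

\begin{theorem}\label{thm:upper}
Every access structure with $n$ minimal qualified sets has a linear scheme of
complexity at most $(n+2)/3$. In particular,
$\sigma(\U_n)\le\lambda(\U_n)\le(n+2)/3$.
\end{theorem}
\begin{proof}
For each residue $c$ modulo $n$, the sets $\{i,j\}$ with $i+j\equiv c$, where
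$i=j$ is allowed, partition $[n]$. Every subset of $[n]$ with one or two
elements is a block in exactly one of these $n$ partitions. As in Stinson's
decomposition method \cite{stinson}, run the $n$ corresponding schemes of Lemma
\ref{lemma:blocks} independently. Their secrets together make up $2n$ field
elements.

A participant whose type has $r$ elements has $r(r+1)/2$ full blocks and
$r(n-r)$ split blocks in total. The number of field elements in the share is
therefore
$$
    n+\frac{r(r+1)}2+2r(n-r)=n+\frac{(4n+1)^2-(4n+1-6r)^2}{24}.
$$
Since $4n+1-6r$ is odd, this is at most $n+(16n^2+8n)/24=2n(n+2)/3$.
\end{proof}

The partition into singletons is of separate interest. With it, a participant
who is in $r$ minimal qualified sets gets a share at most $(r+1)/2$ times the
size of the secret. For structures based on graphs this is Stinson's bound
\cite{stinson}; Lemma \ref{lemma:blocks} gives it for minimal qualified sets of
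any size.

\section{Lower bound for linear schemes}

We say that a scheme has {\it additive reconstruction} if the secret takes its
values in an abelian group, and for each $i\in[n]$
$$
    s=\sum_{p\in A_i}g_{p,i},
$$
where the group element $g_{p,i}$ is a function of $x_p$. These functions and
the distribution of the shares may be arbitrary. Every linear scheme has this
property, as there the secret is a linear function of the shares of $A_i$.

Fix a scheme for $\U_n$ with additive reconstruction. For a representative $S$
and $i\in S$ put
$$
   \eta_{S,i}=s-g_{S,i}=\sum_{p\in A_i,\ p\ne S}g_{p,i},
$$
and for $U\subseteq S$ let $\eta_{S,U}=(\eta_{S,j})_{j\in U}$. The variable
$\eta_{S,i}$ can be computed from $s$ and $x_S$, and also from the shares of
the other members of $A_i$. It plays the role of a {\it common information}.
Such auxiliary variables were used to bound the complexity of linear schemes by
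Farr\`as, Kaced, Mart\'\i n and Padr\'o \cite{common}.

\begin{lemma}\label{lemma:single}
If $S$ is a representative and $i\in S$, then $H(\eta_{S,i})\ge H(s)$ and
$H(\eta_{S,S})\le H(x_S)$.
\end{lemma}
\begin{proof}
We have $H(\eta_{S,i})\ge H(\eta_{S,i}\mid x_S)=H(s\mid x_S)=H(s)$. The vector
$\eta_{S,S}$ is determined by the shares of $Z(S,S)$, so by Claim
\ref{claim:two} it is independent of $s$. It is also determined by $s$ and
$x_S$. Hence
\[
   H(s)+H(\eta_{S,S})=H(s,\eta_{S,S})\le H(s,x_S)\le H(s)+H(x_S).\qedhere
\]
\end{proof}

\begin{lemma}\label{lemma:pair}
If $S$ and $T$ are distinct representatives and $i\in S\cap T$, then
$$
  H(\eta_{S,i}\mid\eta_{S,S\setminus T})+H(\eta_{T,i}\mid\eta_{T,T\setminus S})
  \ge H(s).
$$
\end{lemma}
\begin{proof}
Let $Z=Z(S,T)$. The shares $x_Z$ determine $\eta_{S,S\setminus T}$ and
$\eta_{T,T\setminus S}$. They also determine
$$
   \eta_{S,i}+\eta_{T,i}-s=\sum_{p\in A_i,\ p\ne S,T}g_{p,i}.
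$$
Thus $s$ is a function of $x_Z$, $\eta_{S,i}$ and $\eta_{T,i}$. As $Z$ is
unqualified,
\begin{align*}
  H(s)=H(s\mid x_Z)&\le H(\eta_{S,i}\mid x_Z)+H(\eta_{T,i}\mid x_Z)\\
  &\le H(\eta_{S,i}\mid\eta_{S,S\setminus T})
     +H(\eta_{T,i}\mid\eta_{T,T\setminus S}).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:linear}
Every scheme for $\U_n$ with additive reconstruction has complexity at least
$\frac12+(1-\frac1{\sqrt2})(n-\frac32)$. In particular,
$\lambda(\U_n)>(1-\frac1{\sqrt2})\,n$.
\end{theorem}
\begin{proof}
For $1\le a<n$ let $\phi(a)$ be the average of $H(x_S)/H(s)$ over the
representatives with $|S|=n-a$. For $0\le b<n-a$ let $\gamma(a,b)$ be the
average of $H(\eta_{S,i}\mid\eta_{S,U})/H(s)$ over all triples $(S,U,i)$ with
$$
   |S|=n-a,\qquad U\subset S,\qquad|U|=b,\qquad i\in S\setminus U .
$$
Expand $H(\eta_{S,S})$ by the chain rule, and average over $S$ and over the
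orderings of its elements. Lemma \ref{lemma:single} gives
\begin{equation}\label{eq:chain}
    \phi(a)\ge1+\sum_{b=1}^{n-a-1}\gamma(a,b).
\end{equation}
Suppose $a,b\ge1$ and $a+b<n$. The map
$(S,U,i)\mapsto([n]\setminus U,\,[n]\setminus S,\,i)$ is a bijection from the
triples of $\gamma(a,b)$ to those of $\gamma(b,a)$. With $T=[n]\setminus U$ we
have $S\setminus T=U$ and $T\setminus S=[n]\setminus S$, so Lemma
\ref{lemma:pair} gives
\begin{equation}\label{eq:symmetric}
    \gamma(a,b)+\gamma(b,a)\ge1 .
\end{equation}

Put $N=n-3/2$ and $m=\lceil N/\sqrt2\,\rceil$; then $1\le m<n$. The number of
pairs $(a,b)\in[m]^2$ with $a+b\ge n$ is zero if $2m<n$, and is at most
$\binom{2m-n+2}2$ otherwise. In both cases it is at most $(2m-N)^2/2$. By
(\ref{eq:symmetric}), the average of $\gamma$ over the other pairs in $[m]^2$
is at least $1/2$. Since $\gamma\ge0$, (\ref{eq:chain}) shows that the
complexity is at least
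$$
   \frac1m\sum_{a=1}^m\phi(a)\ge1+\frac1{2m}\Big(m^2-\frac{(2m-N)^2}2\Big)
   =1+N-\frac m2-\frac{N^2}{4m}.
$$
Here $m/2\le N/(2\sqrt2)+1/2$ and $N^2/(4m)\le N/(2\sqrt2)$, which proves the
first statement. The second follows as $\frac32(1-\frac1{\sqrt2})<\frac12$.
\end{proof}

For the average share the same lemmas give the exact constant. Let
$b=\min\{a,n-a-1\}$. If $b\ge1$, averaging Lemma \ref{lemma:pair} over all
$S,T,i$ with $|S|=|T|=n-a$ and $|S\setminus T|=b$ gives $\gamma(a,b)\ge1/2$.
As $\gamma$ is non-increasing in its second argument, (\ref{eq:chain}) yields
$\phi(a)\ge1+b/2$. Almost all types have $n/2+o(n)$ elements. Thus, under
additive reconstruction, the average of $H(x_S)/H(s)$ over the representatives
is at least $(1/4-o(1))n$. The partition into singletons in Lemma
\ref{lemma:blocks} attains $n/4+1/2$.

\section{Lower bound for arbitrary schemes}

In this section the scheme is arbitrary, and we bound the shares in bits rather
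than in multiples of the secret. We compare two sharings of different secrets
which agree on an unqualified set, an idea used for threshold structures in
\cite{alphabet}. The coordinatewise estimate in the next lemma is in the spirit
of the information-theoretic lower bound for set disjointness \cite{disjoint}.

Let $(S,T)$ be the following random pair of subsets of $[n]$. We put
$1\in S\setminus T$ and $2\in T\setminus S$. Each $i\ge3$ goes independently
into $S\setminus T$, $T\setminus S$ or $S\cap T$, with probability $1/3$ each.
Thus $S$ and $T$ are distinct representatives, and they form a cover.

\begin{lemma}\label{lemma:separate}
If a random set $R$ always satisfies $[n]\setminus T\subseteq R\subseteq S$,
then
$$
    I(T;R\mid S)+I(S;R\mid T)\ge(n-2)\log(4/3).
$$
\end{lemma}
\begin{proof}
Let $\xi_i$ and $\rho_i$ be the indicators of $i\in S\cap T$ and of $i\in R$.
An index outside $R$ is in $T$, and an index $i\in R$ is in $T$ exactly when
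$\xi_i=1$. Similarly, an index in $R$ is in $S$, and an index $i\notin R$ is in
$S$ exactly when $\xi_i=1$. Consequently
\begin{align*}
  H(T\mid S,R)+H(S\mid T,R)
  &\le\sum_{i\ge3}\Big(H(\rho_i\xi_i\mid\rho_i)
          +H\big((1-\rho_i)\xi_i\mid\rho_i\big)\Big)\\
  &=\sum_{i\ge3}H(\xi_i\mid\rho_i)\le(n-2)\Big(\log3-\frac23\Big).
\end{align*}
Subtract this from $H(T\mid S)+H(S\mid T)=\frac43(n-2)$.
\end{proof}

\begin{theorem}\label{thm:bits}
In every perfect scheme for $\U_n$ some share has entropy at least
$\frac{n-2}2\log\frac43>0.207\,(n-2)$ bits.
\end{theorem}
\begin{proof}
Let $\ell$ be the largest entropy of a share, and let $\alpha\ne\beta$ be two
values which the secret takes with positive probability. For each $i$ fix a
function $F_i$ of the share vector which depends only on the coordinates in
$A_i$ and recovers the secret. Where these coordinates take a combination of
values which never occurs, $F_i$ is defined arbitrarily.

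Choose $(S,T)$ as above. The participants other than $S$ and $T$ form an
unqualified set, so their shares have the same distribution under both secrets.
Given $(S,T)$, we can therefore draw share vectors $y$ and $z$ which agree
outside the coordinates $S$ and $T$, such that $y$ is distributed as the share
vector given $s=\alpha$, and $z$ as the share vector given $s=\beta$. Note that
$y$ alone is independent of $(S,T)$, and so is $z$ alone.

Let $v$ be the vector obtained from $y$ by replacing $y_S$ with $z_S$. It is
also obtained from $z$ by replacing $z_T$ with $y_T$. Put
$$
    R=\{i:F_i(v)=\beta\}.
$$
If $i\notin T$ then $F_i(v)=F_i(z)=\beta$, and if $i\notin S$ then
$F_i(v)=F_i(y)=\alpha$. Hence $[n]\setminus T\subseteq R\subseteq S$. The set
$R$ is a function of $S$, $y$ and $z_S$, thus
$$
   I(T;R\mid S)\le I(T;y,z_S\mid S)=I(T;z_S\mid S,y)\le H(z_S\mid S)\le\ell .
$$
In the last step we used that a single share is independent of the secret, so
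for each value of $S$ the share $z_S$ is distributed as $x_S$. The set $R$ is
also a function of $T$, $z$ and $y_T$, and in the same way
$I(S;R\mid T)\le\ell$. Lemma \ref{lemma:separate} completes the proof.
\end{proof}

Sharing a one-bit secret separately within each $A_i$ gives shares of at most
$n$ bits. So for one-bit secrets Theorem \ref{thm:bits} is tight up to a
constant factor.

\section{The limit of the entropy method}

Call a real function $f$ on the subsets of $P\cup\{s\}$ {\it feasible} for
$\Gamma$ if $f(\emptyset)=0$, $f$ is monotone and submodular, and for
$A\subseteq P$ the difference $f(As)-f(A)$ is $0$ when $A$ is qualified and $1$
when it is not. By definition, $\kappa(\Gamma)$ is the minimum of
$\max_{p\in P}f(p)$ over the feasible functions. In this section we construct
a feasible function with small values on the participants.

For a set function $h$ and distinct $p,q\notin Z$ write
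$$
    \Delta h=h(Zp)+h(Zq)-h(Zpq)-h(Z).
$$
Recall that $h$ is submodular if and only if $\Delta h\ge0$ for all $Z,p,q$.

Let $\Gamma$ have $n$ minimal qualified sets. Fix an integer $k\ge1$, and put
$d=n/k$ and $M=2^k$. For $R\subseteq[n]$ and $X\subseteq P$ define
\begin{align*}
  \Psi(R,X)&=n-|R|+d\,\Big|X\cap\bigcup_{i\in R}A_i\Big|,\\
  t_0(R,X)&=\big|\{A_i\cap X:i\in R\}\big|,\\
  t_1(R,X)&=\big|\{A_i\cap X:i\in R\}\cup\{\emptyset\}\big|,
\end{align*}
and let
$$
  \psi(X)=\min_R\Psi(R,X),\qquad
  \psi_j(X)=\min_R\big(\Psi(R,X)+t_j(R,X)\big)\quad(j=0,1).
$$
All three functions are monotone in $X$. Clearly $\psi(Xp)\le\psi(X)+d$, and
the choice $R=\emptyset$ shows that $0\le\psi\le n$.

\begin{lemma}\label{lemma:close}
We have $\psi\le\psi_j\le\psi+M$ for $j=0,1$. The difference
$\psi_1(X)-\psi_0(X)$ is $1$ if $X$ is a cover, and $0$ otherwise.
\end{lemma}
\begin{proof}
If $R$ attains $\psi(X)$, then $X\cap\bigcup_{i\in R}A_i$ has at most $n/d=k$
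elements. Both $t_0(R,X)$ and $t_1(R,X)$ count subsets of this set, so they are
at most $M$. This gives the first statement.

If $X$ is a cover, then no $A_i\cap X$ is empty, and $t_1(R,X)=t_0(R,X)+1$ for
every $R$. Otherwise pick $i$ with $A_i\cap X=\emptyset$. Adding $i$ to a set
$R$ which does not contain it decreases $\Psi$ by $1$, and increases $t_j$ by at
most $1$. So both minima are attained at sets containing $i$, and on such sets
$t_0=t_1$.
\end{proof}

The functions $\psi_j$ need not be submodular, but they can fail to be so only
where both of their increments are large.

\begin{lemma}\label{lemma:almost}
The function $\psi$ is submodular. If $\Delta\psi_j<0$ for some $Z,p,q$, then
both $\psi_j(Zp)$ and $\psi_j(Zq)$ are at least $\psi_j(Z)+d$.
\end{lemma}
\begin{proof}
For all $R,R'\subseteq[n]$ we have
\begin{equation}\label{eq:uncross}
   \Psi(R,Zp)+\Psi(R',Zq)\ge\Psi(R\cap R',Zpq)+\Psi(R\cup R',Z).
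\end{equation}
Indeed, $|R|+|R'|=|R\cap R'|+|R\cup R'|$, and each participant is counted on
the left at least as many times as on the right. Choosing $R$ and $R'$ to
attain $\psi(Zp)$ and $\psi(Zq)$ gives $\Delta\psi\ge0$.

Now let $R$ and $R'$ attain $\psi_j(Zp)$ and $\psi_j(Zq)$. If the type of $p$
meets $R$, then $\Psi(R,Zp)=\Psi(R,Z)+d$, whence $\psi_j(Zp)\ge\psi_j(Z)+d$.
The same holds for $q$ and $R'$. By symmetry it remains to prove that
$\Delta\psi_j\ge0$ when the type of $q$ is disjoint from $R'$. For this it is
enough to check (\ref{eq:uncross}) with $t_j$ in place of $\Psi$. As $q$ is in
no $A_i$ with $i\in R'$, that inequality reads
$$
   t_j(R,Zp)-t_j(R\cap R',Zp)\ge t_j(R\cup R',Z)-t_j(R',Z).
$$
The right side counts the sets $A_i\cap Z$ which occur for some $i\in R$ but
for no $i\in R'$, leaving out the empty set when $j=1$. Choose one index
$i\in R$ for each of them. The corresponding sets $A_i\cap(Zp)$ are distinct,
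occur for no index in $R\cap R'$, and are non-empty when $j=1$. So they are all
counted on the left side.
\end{proof}

We repair the failures by adding a concave quadratic function of $\psi$. A
concave quadratic function of the cardinality was used in \cite{csirmaz} to
limit the entropy method in terms of the number of participants. The passage to
complements at the end of the proof is a form of polymatroid duality, see
\cite{polymatroids}.

\begin{lemma}\label{lemma:feasible}
If $d\ge2M$, then $\kappa(\Gamma)\le d+17kM$.
\end{lemma}
\begin{proof}
Let $\chi=-(n-\psi)^2$. Fix $Z,p,q$, and put $m=n-\psi(Z)$,
$a=\psi(Zp)-\psi(Z)$ and $b=\psi(Zq)-\psi(Z)$. Then $0\le a,b\le m$, and
$n-\psi(Zpq)\ge\max\{0,m-a-b\}$ by submodularity. Therefore
\begin{align*}
  \Delta\chi&\ge m^2+\big(\max\{0,m-a-b\}\big)^2-(m-a)^2-(m-b)^2\\
            &=2ab-\big(\max\{0,a+b-m\}\big)^2\ge ab,
\end{align*}
the last step because $a+b-m\le\min\{a,b\}$.

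We claim that $h_j=\psi_j+(8M/d^2)\chi$ is submodular for $j=0,1$. If
$\Delta\psi_j\ge0$, then clearly $\Delta h_j\ge0$. Otherwise Lemmas
\ref{lemma:close} and \ref{lemma:almost} give $a,b\ge d-M\ge d/2$ and
$\Delta\psi_j\ge\Delta\psi-2M\ge-2M$. Thus
$\Delta h_j\ge-2M+(8M/d^2)(d/2)^2=0$.

Adding one participant increases $\psi_j$ by at most $d+M$, and $\chi$ by at
most $2nd$, and decreases neither. So the increments of $h_j$ lie between $0$
and $D=d+17kM$. For $A\subseteq P$ define
\begin{align*}
   f(A)&=h_0(P\setminus A)-h_0(P)+D|A|,\\
   f(As)&=h_1(P\setminus A)-h_0(P)+D|A|.
\end{align*}
Then $f(\emptyset)=0$, and adding a participant increases $f$ by an amount
between $0$ and $D$. By Lemma \ref{lemma:close} and Claim \ref{claim:cover},
$f(As)-f(A)$ is $0$ for qualified and $1$ for unqualified $A$. In particular
$f$ is monotone. The inequality $\Delta f\ge0$ holds for two participants
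because $h_0$ and $h_1$ are submodular. It holds for a participant and $s$
because $f(As)-f(A)$ does not increase with $A$. Hence $f$ is feasible, and
$f(p)\le D$ for every participant $p$.
\end{proof}

\begin{theorem}\label{thm:shannon}
$\kappa(\U_n)=(1+o(1))\,n/\log_2n$.
\end{theorem}
\begin{proof}
For large $n$ take $k=\lfloor\log n-3\log\log n\rfloor$. Then
$M\le n/\log^3n$, so $d\ge2M$, and Lemma \ref{lemma:feasible} gives
$$
   \kappa(\U_n)\le\frac nk+\frac{17n}{\log^2n}=(1+o(1))\frac n{\log n}.
$$

The lower bound is Csirmaz's independent sequence argument
\cite{csirmaz,universal}, which we recall in the present notation. Let $n\ge4$.
For each of the $\lceil\log n\rceil$ binary positions, take the set of those
$i\in[n]$ for which $n-i$ has digit $1$ in that position. Let $X$ consist of
the representatives of these sets; it contains no representative $\{j\}$ with
$j\ge2$. Put $C_i=A_i\cap X$ and $B_i=(A_1\cup\dots\cup A_i)\setminus X$.

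Let $2\le i\le n$. The sets $XB_{i-1}$ and $C_iB_i$ are qualified, while
$C_iB_{i-1}$ is not. Indeed, for $j<i$ it does not contain $C_j$ as $n-j>n-i$,
and for $j\ge i$ it misses the representative $\{j\}$. For a feasible $f$,
submodularity gives
\begin{align*}
  f(XB_{i-1}s)-f(C_iB_{i-1}s)&\ge f(XB_is)-f(C_iB_is),\\
  f(C_iB_{i-1})-f(B_{i-1})&\ge f(C_iB_i)-f(B_i).
\end{align*}
Their sum is $f(XB_{i-1})-f(B_{i-1})\ge f(XB_i)-f(B_i)+1$. Summing over $i$ we
get
$$
   \sum_{p\in X}f(p)\ge f(XB_1)-f(B_1)\ge n-1,
$$
and so $\kappa(\U_n)\ge(n-1)/\lceil\log n\rceil$.
\end{proof}

By Theorems \ref{thm:upper}, \ref{thm:linear} and \ref{thm:shannon}, the ratio
$\lambda(\U_n)/\kappa(\U_n)$ has order $\log n$, and $\sigma(\U_n)$ lies
between these two quantities. If $\sigma(\U_n)$ has order $n$, the Shannon
inequalities do not suffice to prove it. If it is $o(n)$, then by Theorems
\ref{thm:linear} and \ref{thm:bits} the schemes which show this need
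non-additive reconstruction and secrets of unbounded length.

\begin{thebibliography}{99}

\bibitem{disjoint}
Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar, D.~Sivakumar,
An information statistics approach to data stream and communication complexity,
{\it J. Comput. System Sci.} 68 (2004), 702--732.

\bibitem{alphabet}
A.~Bogdanov, S.~Guo, I.~Komargodski,
Threshold secret sharing requires a linear-size alphabet,
{\it Theory of Computing} 16 (2020), article 2.

\bibitem{csirmaz}
L.~Csirmaz, The size of a share must be large,
{\it J. Cryptology} 10 (1997), 223--231.

\bibitem{universal}
L.~Csirmaz, Complexity of universal access structures,
Cryptology ePrint Archive 2011/375; arXiv:1908.05021.

\bibitem{common}
O.~Farr\`as, T.~Kaced, S.~Mart\'\i n, C.~Padr\'o,
Improving the linear programming technique in the search for lower bounds in
secret sharing, {\it IEEE Trans. Inform. Theory} 66 (2020), 7088--7100.

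\bibitem{minimal34}
J.~Mart\'\i-Farr\'e, C.~Padr\'o,
Secret sharing schemes with three or four minimal qualified subsets,
{\it Des. Codes Cryptogr.} 34 (2005), 17--34.

\bibitem{polymatroids}
J.~Mart\'\i-Farr\'e, C.~Padr\'o,
On secret sharing schemes, matroids and polymatroids,
{\it J. Math. Cryptol.} 4 (2010), 95--120.

\bibitem{minimal4}
J.~Mart\'\i-Farr\'e, C.~Padr\'o, L.~V\'azquez,
Optimal complexity of secret sharing schemes with four minimal qualified
subsets, {\it Des. Codes Cryptogr.} 61 (2011), 167--186.

\bibitem{stinson}
D.~R.~Stinson, Decomposition constructions for secret-sharing schemes,
{\it IEEE Trans. Inform. Theory} 40 (1994), 118--125.

\bibitem{williamson}
C.~Williamson, Secret sharing at the Shannon ceiling, arXiv:2608.17047 (2026).

\end{thebibliography}

\end{document}
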